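# Ranking without Enumeration: Algorithms Sublinear in k for Paths, Octahedral Facets and Sparse 0–1 Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ranking algorithms reach the $k$th best solution by producing the $k-1$ better ones. We show that for several basic problems about $\sqrt k$ steps suffice. In a digraph with $m$ arcs and nonnegative real lengths, the length of the $k$th shortest path (repeated vertices allowed) can be found deterministically in $O(m+\sqrt{mk})$ time, up to logarithmic factors. We obtain similar bounds for the $k$th smallest subset sum and for the $k$th facet of the octahedron met by a rational half line.

The $k$ points that the OCTANE heuristic tests for feasibility can also be searched without being listed. Up to factors polynomial in the input length, a randomized algorithm finds the best feasible one in time $k^{1/2+o(1)}$ if there are $o(\log k)$ constraints. It takes time $k^{1-1/O(\log\Delta)}$ for any number of constraints if each variable occurs in at most a fixed number $\Delta\ge2$ of them. Under the randomized Strong Exponential Time Hypothesis, the saving must vanish as $\Delta$ grows.

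## 1 Introduction

A standard attack on a hard discrete problem is to drop its difficult constraints, rank the solutions of what remains, and examine them in order. Algorithms for this purpose have been studied for over fifty years [3, 23]. For shortest paths, Eppstein [9] brought their cost down to a constant per solution. The OCTANE heuristic of Balas, Ceria, Dawande, Margot and Pataki [4] applies the idea to general 0–1 programs. It ranks the 0–1 points by the order in which a half line meets the corresponding facets of an octahedron, and tests the first $k$ for feasibility. The enumerative cuts of Burdet [7] and Glover [14] rest on the same computation.

What these methods need in the end is the position of the $k$th solution and the best feasible solution before it. Both are obtained by listing $k$ objects. The authors of [4] single out the point-by-point feasibility test as a principal weakness, and infer from its cost that enumerative cuts must remain shallow. Time polynomial in $\log k$ is not to be expected, since finding the $k$th smallest subset sum is NP-hard [21]. To our knowledge, however, no bound of the form $k^{1-\varepsilon}$ times a polynomial was known for any of these problems with general weights.

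In this paper we show that the listing can be avoided. We write $\tilde O$ to hide polylogarithmic factors, and $O^*$ to hide factors polynomial in the input length.

1. The $k$th shortest path in a digraph with $m$ arcs can be selected in $\tilde O(m+\sqrt{mk})$ time. As in [9], paths may repeat vertices, and either the lengths are nonnegative or the digraph is acyclic.
2. For every fixed $\varepsilon>0$, the $k$th best solution of an acyclic dynamic program with additive costs can be selected in $O^*(k^{1/2+\varepsilon})$ time.
3. The $k$th smallest subset sum of $n$ numbers can be selected in $\tilde O(n+\sqrt{nk})$ time. With one more factor for the bit length of the data, the same holds for the $k$th facet of the octahedron or of the expanded octahedron.
4. If the program has few rows or sparse columns, the best feasible point among the first $k$ can be found in randomized time $O^*(k^\gamma)$ with $\gamma<1$.

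Section 2 sets up the problem and describes the closest earlier work. Section 3 treats paths, first by a simple algorithm and then by a faster one, and extends the result to dynamic programs. Section 4 applies it to the octahedron. Section 5 deals with feasibility, and draws consequences for enumerative cuts and for exact solution. Section 6 discusses how far the exponents can be improved.

## 2 Basic problem

We are given a program with integer data,
$$\min\{cx:\ Ax\ge b,\ x\in\{0,1\}^n\}.\tag{IP}$$
Let $X\ne\emptyset$ be the set of 0–1 points satisfying a system of *canonical inequalities* $l_i\le g^ix\le u_i$, where the vectors $g^i\in\{0,\pm1\}^n$ have disjoint supports. Write $e$ for the vector of ones. The inequalities $(2x-e)y\le n/2$ for $x\in X$ define the *expanded octahedron* of Balas and Zoltners [5]. If the system is empty, they define the octahedron itself. As in [4], we call the bounding hyperplanes facets.

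Let $\bar x$ be interior to the octahedron, let $a$ be a direction, and put
$$\alpha(x)=n/2-(2x-e)\bar x>0,\qquad \beta(x)=(2x-e)a .$$
The half line $\bar x+\lambda a$ meets the facet of $x$ exactly when $\beta(x)>0$, and it does so at $\Lambda(x)=\alpha(x)/\beta(x)$. Thus the facets met up to a given $\lambda>0$ are those with
$$\alpha(x)-\lambda\beta(x)\le0,\tag{2.1}$$
which is a linear inequality in $x$.

**Definition 2.1** *A* cap *is a set of the form $\mathcal N=\{x\in X: wx\le W\}$.*

We consider two tasks. *Selection* asks for the $k$th smallest value of the objective, counted with multiplicity, and a solution attaining it. The value is $\infty$ if there are fewer than $k$ solutions, and a solution may be returned implicitly, by pointers. *Search* asks for the best feasible point of (IP) in a cap with at most $k$ points.

Throughout, $k\ge2$, logarithms are to base 2, and time counts arithmetic operations and comparisons.

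**Example 2.2** Let $X=\{0,1\}^n$ and $\mathcal N=\{x: ex\le j\}$, so that $k=\sum_{i\le j}\binom ni$. Groups of this kind are what limit the depth of the cuts in [4, Example 3.9]. Dividing the variables into two halves is of little help here. If $1\le j=o(n)$, the points of $\mathcal N$ supported on one half already number $k^{1-o(1)}$. □

Dividing the variables into halves is the meet-in-the-middle method of Horowitz and Sahni [16], and it is the origin of our approach. Johnson and Mizoguchi [22] used it for selection in a sum of lists $X_1+\dots+X_r$. Impagliazzo, Lovett, Paturi and Schneider [18] combined it with vector domination to solve 0–1 programs with $O(n)$ constraints faster than by exhaustive search. These bounds are in terms of the *whole* solution space, which may be exponentially larger than $k$. For two sorted lists, Frederickson and Johnson [13] select in $O(\sqrt k)$ time, and our results can be read as carrying this behavior over to paths and dynamic programs.

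Two other lines of work answer different questions. Approximate counting [15] gives the rank of a subset sum only approximately. Output-sensitive subset sum algorithms (see [28]) produce all distinct sums below a target.

## 3 Selecting the kth shortest path

Let $G$ be a digraph with $m$ arcs, real arc lengths, a source $s$, and a sink $t$ reachable from $s$. Parallel arcs are allowed.

### 3.1 A simple algorithm

In this subsection $G$ is acyclic. Order the paths from $u$ to $v$ by length, breaking ties lexicographically. The *rank* of a path is its position among the paths with the same ends. For a concatenation $PR$ we have
$$\operatorname{rank}(PR)\ge\operatorname{rank}(P)\operatorname{rank}(R).\tag{3.1}$$
Indeed, the paths $P'R'$ with $P'\le P$ and $R'\le R$ are distinct, and none of them comes after $PR$.

This suggests cutting each path where its own rank passes a threshold, so that different paths are cut at different places.

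**Theorem 3.1** *Fix $r\ge2$ and $\rho\ge1/r$. Suppose that selection in $X_1+\dots+X_r$, for lists of at most $N$ integers of $B$ bits, takes time $N^{\rho r}(B+\log N)^{O(1)}$. Then the $k$th shortest path in an acyclic digraph with integer lengths can be selected in $O^*(k^\rho)$ time.*

**Proof** Let $\tau=\lceil k^{1/r}\rceil$. Call a path *short* if its rank is at most $\tau$. Call it *critical* if it is not short but all its proper prefixes are. By (3.1), prefixes of short paths are short.

Fix $u$ and take the later vertices $v$ in topological order. Extend the short paths from $u$ to the predecessors of $v$ by one arc, and sort the results. The first $\tau$ are the short $u$–$v$ paths, and the others are the critical ones. This gives lists $S(u,v)$ and $K(u,v)$, each of size at most $m\tau$, in $O^*(\tau)$ time.

Removing critical prefixes repeatedly factors every $s$–$t$ path uniquely into $j\ge0$ critical paths followed by a short one. If the path has rank at most $k$, then $j<r$ by (3.1). Hence the first $k$ paths lie in the disjoint union of the polynomially many products
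$$K(s,v_1)\times K(v_1,v_2)\times\dots\times K(v_{j-1},v_j)\times S(v_j,t),\qquad j<r.$$
Bisection on the rank, using the assumed algorithm, counts the members of each product up to a given length. Bisection on the length then finds the $k$th member of the union. □

For $r=2$ the hypothesis holds with $\rho=1/2$ [22], so the time is $O^*(\sqrt k)$. The polynomial factor is large, however. Moreover, (3.1) fails in the presence of cycles, because a path may pass through the cutting vertex several times. The next algorithm removes both defects.

### 3.2 A splitting algorithm

Assume that the lengths are nonnegative or that $G$ is acyclic. We begin with Eppstein's representation of paths, whose construction we recall because we need its additivity later.

**Lemma 3.2** (Eppstein [9]) *In $O(m\log m)$ time one can build a rooted digraph $H$ with $O(m\log m)$ vertices, outdegree at most three and nonnegative arc weights, such that the following hold.*

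*(1) The walks from the root of $H$ correspond bijectively to the $s$–$t$ paths of $G$. The length of a path is the shortest $s$–$t$ distance plus the weight of its walk.*

*(2) The arcs of $H$ can be labeled by integer vectors so that the arc incidence vector of a path is a fixed vector plus the sum of the labels on its walk.*

**Proof** Delete the vertices that cannot reach $t$, and take a shortest path tree directed toward $t$. Let $T(v)$ be the incidence vector of the tree path from $v$. For a nontree arc $f=(u,v)$ put $\xi(f)=\chi_f+T(v)-T(u)$, where $\chi_f$ is the unit vector of $f$. The length $\delta(f)$ of this vector, that is, its scalar product with the arc lengths, is nonnegative.

An $s$–$t$ path is determined by its sequence of nontree arcs, and its incidence vector is $T(s)+\sum\xi(f)$. A sequence occurs exactly when each tail lies on the tree path from the preceding head, or from $s$ in the case of the first arc.

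For each $v$, store the nontree arcs whose tails lie on the tree path from $v$ in a binary heap ordered by $\delta$. Obtain this heap from that of the successor of $v$ by insertions that copy the nodes they alter. This creates $O(m\log m)$ nodes, which are the vertices of $H$.

A node storing $f$ has an arc to each of its children, labeled $\xi(f')-\xi(f)$ if the child stores $f'$. It also has an arc to the top of the heap of the head of $f$, labeled $\xi(f')$ if that top stores $f'$. A new root has an arc of the latter kind to the heap of $s$. The weight of an arc is the length of its label. Both assertions follow. □

Let $N$ be the number of vertices of $H$, write $w$ for its weights, and put $h=\lceil\log k\rceil$. Fix an integer $\tau$ with $2\le\tau\le k$. For a set $Z$ of walks, the *list* of $Z$ consists of its $\tau$ lightest members in sorted order, or of all its members if there are fewer. Let $\theta(Z)$ be the $\tau$th smallest weight in $Z$, and $\infty$ if there is none.

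Let $Z(v)$ be the set of all walks starting at $v$, including the empty walk. Among the arcs $(v,u)$ leaving $v$, if any, fix one that minimizes
$$w(v,u)+\theta(Z(u)),$$
and call it the *main arc* of $v$. For $0\le i\le h$, let $M_i(v)$ be the walk of $2^i$ main arcs from $v$, when it exists, and let $v_i$ be its end. Let $Z_i(v)$ be the set of walks from $v$ that do not begin with $2^i$ main arcs. Then
$$
\begin{aligned}
Z(v)&=Z_h(v)\ \sqcup\ M_h(v)\,Z(v_h),\\
Z_{i+1}(v)&=Z_i(v)\ \sqcup\ M_i(v)\,Z_i(v_i),\\
Z_0(v)&=\{\text{empty walk}\}\ \sqcup\bigsqcup_{f=(v,u)\text{ not main}} f\,Z(u),
\end{aligned}\tag{3.2}
$$
where terms with a nonexistent $M_i(v)$ are omitted.

Call $Z(v)$, $Z_i(v)$ and the singletons in (3.2) the *standard sets*. The list of $Z(v)$ is found by best-first search in $O(\tau\log\tau)$ time. Each list of a set $Z_i(v)$ is then found from (3.2) by merging, in $O(\tau)$ time. Thus all lists take $O(N\tau\log k)$ time.

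A *piece* is an expression $PZ$, where $P$ is a walk from the root and $Z$ is a standard set at the end of $P$. Its *key* is $w(P)+\theta(Z)$. Its *listed* walks are the walks $PR$ with $R$ in the list of $Z$. A piece is stored in constant space, since the lists are shared. By (3.2), a piece whose standard set is $Z(v)$ or $Z_i(v)$ splits into at most three disjoint pieces, its *parts*.

> **Algorithm Select**
> Compute the main arcs and the lists of the standard sets.
> Set $\mathcal P=\{Z(\text{root})\}$.
> **repeat** $\lceil2(h+2)k/\tau\rceil$ times
>   **if** some piece in $\mathcal P$ has a finite key, replace a piece of minimum key by its parts.
> **end repeat**
> Let $\mu$ be the minimum key in $\mathcal P$.
> Let $\nu$ be the $k$th smallest weight among the listed walks of the pieces in $\mathcal P$.
> **return** $\min\{\mu,\nu\}$.

Representing a group by its $\tau$th member is an idea from Frederickson's heap selection [11], and the main arcs play the role of the heavy edges of Sleator and Tarjan [27]. What matters here is that the main arc depends only on the vertex. It does not depend on the weight of the walk that reached the vertex, so one set of lists serves all prefixes.

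Let $\omega$ be the $k$th smallest weight of a walk from the root. Call such a walk *early* if its weight is less than $\omega$. There are fewer than $k$ early walks, and their prefixes are early. The pieces obtainable from $Z(\text{root})$ by repeated splitting form a tree $\mathcal T$. Call a piece *large* if its key is less than $\omega$, that is, if it contains at least $\tau$ early walks.

**Lemma 3.3** *The tree $\mathcal T$ has fewer than $2(h+2)k/\tau$ large pieces.*

**Proof** Call a walk $P$ from the root to $v$ *rich* if $w(P)+\theta(Z(v))<\omega$. Rich walks are early, and their prefixes are rich, so they form a finite tree. The leaves of this tree have disjoint sets of extensions, each containing at least $\tau$ early walks. Hence there are fewer than $k/\tau$ leaves.

If some one-arc extension of $P$ is rich, then so is its extension by the main arc, by the choice of that arc. Therefore every rich walk can be extended to a leaf by main arcs alone.

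Now consider a large piece of the form $PZ(v)$, so that $P$ is rich. By (3.2), $P$ is empty, or ends with an arc that is not main, or ends with a walk $M_h(u)$. In the last case $P$ would have more than $2^h\ge k$ prefixes, all early, which is impossible. So $P$ can be recovered from the leaf to which it leads, by deleting the final main arcs.

Each $P$ occurs in at most one piece of this form. Indeed, two pieces of $\mathcal T$ are disjoint unless one descends from the other, and the prefix grows strictly from one piece of this form to the next. Hence there are fewer than $k/\tau$ large pieces of the form $PZ(v)$.

The large pieces with no large part are pairwise disjoint, so they also number fewer than $k/\tau$.

Finally, start from any large piece and descend through large parts. By (3.2), within $h+1$ steps we reach a piece of one of the two kinds just counted. Every large piece is therefore one of these, or one of its $h+1$ nearest ancestors. □

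**Theorem 3.4** *If the lengths are nonnegative or $G$ is acyclic, the $k$th shortest $s$–$t$ path can be selected deterministically in $\tilde O(m+\sqrt{mk})$ time.*

**Proof** As long as $\mathcal P$ contains a large piece, the piece chosen for splitting is large. By Lemma 3.3, none remains at the end, so $\mu\ge\omega$. The pieces in $\mathcal P$ partition the walks from the root, so $\nu\ge\omega$ as well.

If $\mu>\omega$, every piece has fewer than $\tau$ walks of weight at most $\omega$. All these walks are then listed, and $\nu=\omega$. In either case the algorithm returns $\omega$, and if $\omega$ is finite a listed walk attains it.

There are $M=O((k/\tau)\log k)$ splits, each costing $O(\log k)$ with a priority queue. The value $\nu$ is the $k$th element of $O(M)$ sorted arrays of length at most $\tau$, each being a stored list shifted by a constant. The algorithm of Frederickson and Johnson [12] finds it in $O(M\log\tau)$ time. The total is
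$$O\big(N\tau\log k+(k/\tau)\log^2k\big).$$
With $\tau=\max\{2,\lceil\sqrt{k/N}\rceil\}$ this is $O((N+\sqrt{Nk})\log^2k)$, where $N=O(m\log m)$. □

The algorithm also leaves behind a short description of all the paths it has passed over.

**Corollary 3.5** *Suppose that at most $k$ paths from $s$ to $t$ have length at most $W$, and let $\mathcal N$ be the set of their incidence vectors. In $O^*(\sqrt k)$ time one can compute polynomially many pairs $(U,V)$ of sets of $O(\sqrt k\log k)$ integer vectors such that*

*(1) $U\subseteq\mathcal N$, and every member of $U+V$ is the incidence vector of an $s$–$t$ path;*

*(2) the sets $U+V$ cover $\mathcal N$.*

**Proof** Run Algorithm Select with $k+1$ in place of $k$ and with $\tau=\lceil\sqrt{k+1}\rceil$. The walks corresponding to $\mathcal N$ are early. Since no final piece is large, they are all listed.

Form one pair for each standard set $Z$. Let $V$ consist of the label sums of the walks in the list of $Z$. Let $U$ consist of the vectors in $\mathcal N$ that correspond to prefixes $P$ of final pieces $PZ$. Lemma 3.2(2) gives (1). If $PR$ corresponds to a member of $\mathcal N$, then so does $P$, because weights are nonnegative. This gives (2). □

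### 3.3 Dynamic programs

By a *dynamic program* we mean an acyclic circuit with an output gate and three kinds of gates.

- An input gate has one solution, of given real cost.
- The solutions of a union gate form the disjoint union of those of its two inputs.
- The solutions of a product gate are the pairs of solutions of its two inputs, with costs added.

Different derivations count as different solutions. Parse trees and dynamic programming over tree decompositions are examples, and the ranking algorithms for them [10, 17] list the first $k$ solutions.

**Theorem 3.6** *For fixed $r\ge2$, the $k$th best solution of a dynamic program with $N$ gates can be selected in $\tilde O(N^rk^{1/2+1/r})$ time.*

**Proof** Order the solutions of each gate by cost. At a union gate, break ties by the input and then by the rank there. At a product gate, break them lexicographically by the pair of ranks. Then the rank does not decrease at a union gate, and the rank of a pair is at least the product of the two ranks. By induction, the rank of a solution is at least the product of the ranks of any disjoint subderivations of it.

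Let $\tau=\lceil k^{1/r}\rceil$. Call a solution of a gate *small* if its rank is at most $\tau$, and *big* otherwise. Call a big solution *basic* if its immediate constituents are small. Any solution with a big constituent is big. Hence all small and basic solutions, $O(\tau^2)$ per gate, can be listed from the inputs upward.

We build a digraph whose vertices are a source and the stacks of fewer than $r$ gates. A gate on the stack stands for a big solution still to be chosen, and the empty stack is the sink. The source has one arc to the sink for each small solution of the output gate. It also has an arc to the stack holding only that gate. A stack with top gate $g$ has the following arcs.

- For each basic solution of $g$, an arc that removes $g$.
- If $g$ is a union gate, for each of its inputs an arc that replaces $g$ by that input.
- If $g$ is a product gate, for each small solution of either input an arc that replaces $g$ by the other input.
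- If $g$ is a product gate and the height permits, an arc that replaces $g$ by both inputs, in a fixed order.

The length of an arc is the cost of the solution it names, or zero if it names none.

Gates are replaced only by earlier gates, so the digraph is acyclic. It has $O(N^{r-1}\tau^2)$ arcs. The cases above are mutually exclusive, so distinct paths describe distinct solutions, and length equals cost. They are also exhaustive, apart from the limit on the height.

When a solution is unfolded in this way, the stack entries stand for disjoint big subderivations. If the solution has rank at most $k$, there are fewer than $r$ of them, so the solution is represented. Now apply Theorem 3.4. □

## 4 The expanded octahedron

We return to the set $X$ of Section 2. Let $x^0$ minimize $wx$ over $X$. It is found by sorting, since after complementing variables each canonical inequality bounds the number of ones in its support. The following lemma uses the pairing of flips from [4, Theorem 4.3].

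**Lemma 4.1** *The coordinates in which $x\in X$ differs from $x^0$ can be partitioned into blocks of size one or two, so that flipping any collection of blocks in $x^0$ gives a point of $X$ of weight at most $wx$. In particular, every point of a cap $\{x\in X:wx\le W\}$ with at most $k$ points differs from $x^0$ in at most $2\log k$ coordinates.*

**Proof** Within the support of $g^i$, pair flips that raise $g^ix$ with flips that lower it, for as long as possible. Make all other flips singletons. The singletons in this support all move $g^ix$ in the same direction. Hence any collection of blocks gives a value between $g^ix^0$ and $g^ix$, and so gives a point of $X$.

By the optimality of $x^0$, each block adds a nonnegative amount to the weight. Thus $j$ blocks give $2^j$ points of weight at most $wx$. □

**Theorem 4.2** *(1) For any real $w$, the $k$th smallest value of $wx$ over $X$ can be selected in $\tilde O(n+\sqrt{nk})$ time.*

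*(2) Suppose that the entries of $\bar x$ and $a$ have $B$-bit numerators and a common $B$-bit denominator. Then the $k$th facet met by $\bar x+\lambda a$ can be selected in $\tilde O(B(n+\sqrt{nk}))$ time.*

**Proof** (1) Let $h=\lceil\log k\rceil$. Build a layered digraph that assigns the variables one at a time, support by support. Its state is the part of $g^i(x-x^0)$ accumulated in the current support. At the end of the support, the canonical inequality is checked and the state is reset. Keep only the states of absolute value at most $2h$. The arc that sets $x_j$ has length $w_jx_j$.

This digraph has $O(n\log k)$ arcs. Its paths represent distinct points of $X$, including all those within $2h$ flips of $x^0$. An omitted point $x$ has more than $h$ blocks. Flipping the subsets of $h$ of these blocks gives at least $k$ represented points of weight at most $wx$. So the omission does not change the $k$th value, and Theorem 3.4 applies.

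(2) Let $\lambda_k$ be the value sought. By (2.1), $\lambda_k\le\lambda$ exactly when the $k$th smallest value of $\alpha-\lambda\beta$ is at most zero. Part (1) decides this.

Every $\Lambda(x)$ is a ratio of positive integers bounded by some $L=n2^{O(B)}$. The test at $\lambda=L$ tells whether $k$ facets are met at all. If they are, $O(\log L)$ bisections confine $\lambda_k$ to an interval of length less than $1/(2L^2)$, and continued fractions recover it.

At $\lambda=\lambda_k$, fewer than $k$ values of $\alpha-\lambda\beta$ are negative and at least $k$ are nonpositive. So the point returned by (1) has $\Lambda(x)=\lambda_k$. □

**Remark 4.3** Many facets may be met at $\lambda_k$. Scale $\alpha-\lambda_k\beta$ to have integer coefficients, multiply by $2^n$, and add $\sum_j2^{j-1}x_j$. The resulting function takes distinct values on $X$, and its first $k$ points correspond to the first $k$ facets, with ties broken lexicographically. These points therefore form a cap, whose inequality is computed in $O^*(\sqrt k)$ time. □

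**Remark 4.4** By Lemma 4.1, the digraph above represents all points of a cap of size at most $k$. A point is a linear function of the incidence vector of its path. Hence Corollary 3.5 holds for caps, with $U\subseteq\mathcal N$ and $U+V\subseteq X$. □

## 5 Searching a cap

### 5.1 Reduction to domination

Given two sets of at most $N$ points in $\mathbb R^d$, the *domination problem* asks whether some point of the first is componentwise at most some point of the second. If so, such a pair is found by repeated halving. We use two known bounds.

- **(D1)** Divide and conquer solves the problem in time $N\binom{d+\lceil\log N\rceil}{d}(d+\log N)^{O(1)}$ (Bentley [6], Monier [25]).
- **(D2)** There is an absolute constant $c_0$ such that, for each fixed $\eta\ge2$ and $d\le\eta\log N$, a randomized algorithm solves it in time $O(N^{2-1/(c_0\log\eta)})$ (Chan [8], building on Abboud, Williams and Yu [1]).

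Using one coordinate for each constraint, as in [18], gives no saving in the exponent when there are many more than $\log k$ constraints. However, each point of a small cap may affect only a few of them, even though different points affect different ones.

**Definition 5.1** *A cap $\mathcal N$* disturbs at most $D$ rows *if $A(x-x^0)$ has at most $D$ nonzero entries for every $x\in\mathcal N$.*

The algorithm below returns only feasible points of the cap. Its probability of missing the best one can be made exponentially small by polynomially many repetitions.

**Theorem 5.2** *Let $\mathcal N$ be a cap with at most $k$ points that disturbs at most $D$ rows, where $k$ and $D\ge1$ are given. A randomized algorithm finds the best feasible point of (IP) in $\mathcal N$, or reports that there is none,*

*(1) in time $O^*\big(\sqrt k\,(2+\frac{\log k}{D})^{O(D)}\big)$;*

*(2) in time $O^*(k^{1-1/O(\log(2+\sigma))})$, if $D\le\sigma\log k$ for a fixed $\sigma$.*

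**Proof** By bisection on $z$, it suffices to look for a feasible $x\in\mathcal N$ with $cx\le z$. By Remark 4.4, we may treat one pair $(U,V)$ at a time and write $x=p+q$ with $p\in U$, $q\in V$.

Write $Ax^0-b=y^+-y^-$, with $y^+,y^-\ge0$ of disjoint support. Associate with $p$ and $q$ the vectors
$$u=A(p-x^0)-y^-,\qquad v=Aq .$$
Then $x$ is feasible exactly when $u+v+y^+\ge0$. Rows outside the supports of $u$ and $v$ satisfy this automatically.

Suppose $x\in\mathcal N$ is feasible. Every row violated by $x^0$ lies in the support of $A(x-x^0)$. Also $v=A(x-x^0)-A(p-x^0)$, and $p\in\mathcal N$. Hence
$$|\operatorname{supp}u\cup\operatorname{supp}v|\le2D.\tag{5.1}$$

We now use color coding [2]. For an integer $\kappa\ge2$, give each row of $A$ one of $2\kappa D$ colors, uniformly and independently. Discard $p$ if two rows in the support of $u$ have the same color, and do likewise for $q$ and $v$. For a given color, let $i$ and $i'$ be the rows of that color in the supports of $u$ and $v$, when they exist. Require the following.

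- (a) If both exist, then $i=i'$ and $u_i+v_i+y_i^+\ge0$.
- (b) If only $i$ exists, then $u_i+y_i^+\ge0$.
- (c) If only $i'$ exists, then $v_{i'}+y_{i'}^+\ge0$.

These amount to five inequalities, each with a left side depending only on $p$ and a right side depending only on $q$. Condition (a) is
$$i\le i',\qquad -i\le-i',\qquad -u_i-y_i^+\le v_{i'},$$
where the left sides are $-\infty$ if $i$ does not exist, and the right sides are $+\infty$ if $i'$ does not. With brackets denoting indicators, (b) and (c) are
$$[\,i\text{ exists and }u_i+y_i^+<0\,]\le[\,i'\text{ exists}\,],$$
$$[\,i\text{ does not exist}\,]\le[\,i'\text{ does not exist, or }v_{i'}+y_{i'}^+\ge0\,].$$
Together with $wp\le W-wq$ and $cp\le z-cq$, this is a domination problem of dimension $d=10\kappa D+2$.

Every solution of it gives a feasible point of $\mathcal N$ of cost at most $z$. Conversely, a pair giving such a point is a solution whenever the rows in (5.1) receive distinct colors. Using $1-\zeta\ge\exp(-2\zeta)$ for $0\le\zeta\le\frac12$, the probability of this is at least
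$$\prod_{j=0}^{2D-1}\Big(1-\frac{j}{2\kappa D}\Big)\ge\exp(-2D/\kappa).$$
So $O^*(\exp(2D/\kappa))$ colorings suffice. Repeating points if necessary, we may take the sets to have size $N$ with $\sqrt k\le N=O(\sqrt k\log k)$.

For (1), take $\kappa=2$, so that $d\le22D$. Apply (D1) and the estimate $\binom{d+j}{d}\le(3+3j/d)^d$.

For (2), take $\kappa=\lceil C(2+\sigma)^2\rceil$, with $C\ge1$ an absolute constant to be chosen. Then $d\le\eta\log N$ for $\eta=50C(2+\sigma)^3$. By (D2), the total time is $O^*(k^\gamma)$ with
$$\gamma=1-\frac1{2c_0\log\eta}+\frac{3\sigma}{\kappa}\le1-\frac1{2c_0\log\eta}+\frac3{C(2+\sigma)} .$$
For $C$ large enough, $C(2+\sigma)\ge12c_0\log\eta$ holds for all $\sigma\ge0$. Then $\gamma\le1-1/(4c_0\log\eta)$, as claimed. □

### 5.2 Neighborhoods and enumerative cuts

Define $\Gamma(k)$ in the following two cases.

- If $A$ has $\ell\ge1$ rows, let $\Gamma(k)=\sqrt k\,(2+\frac{\log k}{\ell})^{O(\ell)}$. This is $k^{1/2+o(1)}$ when $\ell=o(\log k)$.
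- If every column of $A$ has at most $\Delta$ nonzeros, for a fixed $\Delta\ge2$, let $\Gamma(k)=k^{1-1/O(\log\Delta)}$. The number of rows and the sizes of the coefficients are unrestricted.

**Corollary 5.3** *In either case, any cap with at most $k$ points can be searched in randomized time $O^*(\Gamma(k))$. In particular, this holds for the points of the first $k$ facets met by a rational half line.*

**Proof** In the first case take $D=\ell$. In the second, Lemma 4.1 allows $D=\lfloor2\Delta\log k\rfloor$. Apply Theorem 5.2 and Remark 4.3. □

**Example 2.2 continued** If the columns have at most $\Delta$ nonzeros, the ball of radius $j$ disturbs at most $\Delta j$ rows, while $\log k\ge j\log(n/j)$. For fixed $\Delta$ and $j=o(n)$, Theorem 5.2(1) therefore searches it in $O^*(k^{1/2+o(1)})$ time, however many constraints there are. □

Now consider the $n$ edges of the cone at a nondegenerate fractional vertex of the LP relaxation, and suppose that each meets at least $k$ facets. The hyperplane through the $k$th intersection points cuts off no feasible 0–1 point except possibly those of facets met earlier [4, Theorem 2.2]. Theorem 4.2 computes this cut in $O^*(\sqrt k)$ time. In the two cases above, $n$ applications of Corollary 5.3 find a feasible point at least as good as every feasible point that the cut removes, if it removes any.

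### 5.3 Exact solution

Assume that $X$ contains all feasible points and that (IP) has optimal value $z^*$. For a given rational $\pi\ge0$, such as an optimal LP dual vector, put $L(x)=cx+\pi(b-Ax)$. Let $K$ be the number of $x\in X$ with $L(x)\le z^*$. Apart from ties, these are the points that a ranking by reduced cost must examine to close the duality gap.

**Corollary 5.4** *In either case of Section 5.2, (IP) can be solved with high probability in time $O^*(\Gamma(K))$, without knowledge of $K$ or $z^*$.*

**Proof** Order $X$ by $L$, breaking ties as in Remark 4.3. For $k=2,4,8,\dots$, search the first $k$ points and select the next one. Stop if there is no next point, or if its $L$-value is at least the best cost found.

Every feasible $x$ has $cx\ge L(x)$, so stopping is justified whenever the search has succeeded. Once $k\ge K$, the cap contains an optimal point and any next $L$-value exceeds $z^*$. So the procedure stops with $k\le2K$. □

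## 6 Limits of the approach

### 6.1 The exponent of selection

We do not prove that $1/2$ is the best exponent. The question does, however, reduce to a classical special case.

**Theorem 6.1** *For integer data, the following are equivalent.*

*(1) For some $\rho<1/2$, the $k$th shortest path in an acyclic digraph can be selected in $O^*(k^\rho)$ time.*

*(2) For some $\rho<1/2$, the $k$th smallest value of $wx$ over any set $X$ as in Section 2 can be selected in $O^*(k^\rho)$ time.*

*(3) The hypothesis of Theorem 3.1 holds for some $r$ and some $\rho<1/2$.*

**Proof** The digraph of Theorem 4.2 shows that (1) implies (2). Theorem 3.1 shows that (3) implies (1).

Assume (2). Choosing one entry from each of $r$ lists of size $N$ is described by $r$ canonical equations with disjoint supports, and $k\le N^r$. This gives time $N^{\rho r+C}B^{O(1)}$ for fixed $r$, with $C$ independent of $r$. For large $r$ we have $\rho+C/r<1/2$, which is (3). □

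For the decision version of subset sum, the meet-in-the-middle exponent has recently been lowered [24, 26]. We do not know whether those methods yield (3).

### 6.2 Dense programs

The randomized Strong Exponential Time Hypothesis (cf. [19]) states that there is no $\varepsilon>0$ such that, for every $j$, a randomized algorithm solves $j$-SAT on $n$ variables in $O^*(2^{(1-\varepsilon)n})$ time.

**Theorem 6.2** *Under this hypothesis, there is no $\varepsilon>0$ such that, for every fixed $\Delta$, caps can be searched in randomized time $O^*(k^{1-\varepsilon})$ for programs with at most $\Delta$ nonzeros per column.*

**Proof** Suppose there is such an $\varepsilon$. The sparsification lemma [20] writes a $j$-CNF formula, in $O^*(2^{\varepsilon n/4})$ time, as a disjunction of at most $2^{\varepsilon n/4}$ such formulas with at most $Cn$ clauses each. Here $C$ depends only on $j$ and $\varepsilon$.

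In each of these formulas, at most $\varepsilon n/4$ variables occur more than $\Delta=4jC/\varepsilon$ times. Try all their values. What remains is a 0–1 program with at most $\Delta$ nonzeros per column, and its whole cube is a cap with at most $2^n$ points. The total time is $O^*(2^{(1-\varepsilon/2)n})$ for every $j$, contrary to the hypothesis. □

### 6.3 Conclusions

- For paths, subset sums, octahedral facets and acyclic dynamic programs, selecting the $k$th solution costs about the square root of listing the first $k$, as far as the dependence on $k$ is concerned.
- For programs with few rows or sparse columns, an octahedral neighborhood can be searched exactly in time sublinear in its size. The bounds are asymptotic, and we have made no computational experiments.
- Spanning trees, assignments and simple paths in general graphs are not covered. Whether their $k$th best solutions can be selected in $O^*(k^{1-\varepsilon})$ time is left open.

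## References

[1] Abboud, A., Williams, R. and Yu, H. "More Applications of the Polynomial Method to Algorithm Design." *Proceedings of SODA,* 2015, 218-230.

[2] Alon, N., Yuster, R. and Zwick, U. "Color-Coding." *Journal of the ACM, 42,* 1995, 844-856.

[3] Balas, E. "Ranking the Facets of the Octahedron." *Discrete Mathematics, 2,* 1972, 1-15.

[4] Balas, E., Ceria, S., Dawande, M., Margot, F. and Pataki, G. "OCTANE: A New Heuristic for Pure 0–1 Programs." *Operations Research, 49,* 2001, 207-225. Numbering refers to the version of May 1999.

[5] Balas, E. and Zoltners, A. "Intersection Cuts from Outer Polars of Truncated Cubes." *Naval Research Logistics Quarterly, 22,* 1975.

[6] Bentley, J.L. "Multidimensional Divide-and-Conquer." *Communications of the ACM, 23,* 1980, 214-229.

[7] Burdet, C.A. "Enumerative Inequalities in Integer Programming." *Mathematical Programming, 2,* 1972, 32-64.

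[8] Chan, T.M. "Orthogonal Range Searching in Moderate Dimensions: k-d Trees and Range Trees Strike Back." *Discrete and Computational Geometry, 61,* 2019, 899-922.

[9] Eppstein, D. "Finding the k Shortest Paths." *SIAM Journal on Computing, 28,* 1998, 652-673.

[10] Eppstein, D. and Kurz, D. "K-Best Solutions of MSO Problems on Tree-Decomposable Graphs." *Proceedings of IPEC,* 2017.

[11] Frederickson, G.N. "An Optimal Algorithm for Selection in a Min-Heap." *Information and Computation, 104,* 1993, 197-214.

[12] Frederickson, G.N. and Johnson, D.B. "The Complexity of Selection and Ranking in X+Y and Matrices with Sorted Columns." *Journal of Computer and System Sciences, 24,* 1982, 197-208.

[13] Frederickson, G.N. and Johnson, D.B. "Generalized Selection and Ranking: Sorted Matrices." *SIAM Journal on Computing, 13,* 1984, 14-30.

[14] Glover, F. "Cut Search Methods in Integer Programming." *Mathematical Programming, 3,* 1972, 86-100.

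[15] Gopalan, P., Klivans, A., Meka, R., Štefankovič, D., Vempala, S. and Vigoda, E. "An FPTAS for #Knapsack and Related Counting Problems." *Proceedings of FOCS,* 2011, 817-826.

[16] Horowitz, E. and Sahni, S. "Computing Partitions with Applications to the Knapsack Problem." *Journal of the ACM, 21,* 1974, 277-292.

[17] Huang, L. and Chiang, D. "Better k-best Parsing." *Proceedings of IWPT,* 2005, 53-64.

[18] Impagliazzo, R., Lovett, S., Paturi, R. and Schneider, S. "0-1 Integer Linear Programming with a Linear Number of Constraints." arXiv:1401.5512, 2014.

[19] Impagliazzo, R. and Paturi, R. "On the Complexity of k-SAT." *Journal of Computer and System Sciences, 62,* 2001, 367-375.

[20] Impagliazzo, R., Paturi, R. and Zane, F. "Which Problems Have Strongly Exponential Complexity?" *Journal of Computer and System Sciences, 63,* 2001, 512-530.

[21] Johnson, D.B. and Kashdan, S.D. "Lower Bounds for Selection in X+Y and Other Multisets." *Journal of the ACM, 25,* 1978, 556-570.

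[22] Johnson, D.B. and Mizoguchi, T. "Selecting the Kth Element in $X+Y$ and $X_1+X_2+\dots+X_m$." *SIAM Journal on Computing, 7,* 1978, 147-153.

[23] Lawler, E.L. "A Procedure for Computing the K Best Solutions to Discrete Optimization Problems and Its Application to the Shortest Path Problem." *Management Science, 18,* 1972, 401-405.

[24] Li, B. and Ye, L. "Subset Sum via Partial Match." arXiv:2610.10446, 2026.

[25] Monier, L. "Combinatorial Solutions of Multidimensional Divide-and-Conquer Recurrences." *Journal of Algorithms, 1,* 1980, 60-74.

[26] OpenAI. "Subset Sum in Time $O(2^{0.49n})$." Preprint, github.com/openai/math, 2026.

[27] Sleator, D.D. and Tarjan, R.E. "A Data Structure for Dynamic Trees." *Journal of Computer and System Sciences, 26,* 1983, 362-391.

[28] Vaughn, T. "Simpler Algorithms for Knapsack, Subset Sum, and Min-Plus Convolution." arXiv:2609.37449, 2026.
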